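\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\Large\textbf{PAC Learning with Limited Independence:\\ Exact Thresholds and Optimal Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much independence is needed for distribution-free learning. Suppose only that every $k$ of the training examples are independent. We prove that (i) all classes of VC dimension $d$ are learnable if and only if $k\ge\max\{d,2\}$, and (ii) they all satisfy uniform convergence if and only if $k\ge d+1$. At $k=d\ge2$, agnostic learning is always possible, although every proper learner can fail. For even $k\ge4d$, the agnostic sample complexity of every class is $\Theta(\min\{k,d+\log(1/\delta)\}\,\delta^{-2/k}\eps^{-2})$. In contrast, no fixed $k$ preserves the $\eps$-net theorem: in the worst case, proper realizable learning takes $\eps^{-1-\Theta(d/k)}$ examples.
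\end{abstract}

\noindent\textbf{Key Words:} PAC learning, VC dimension, $k$-wise independence, dependent data, hypergraph removal.

\section{Introduction}
For independent and identically distributed (i.i.d.) data, finite VC dimension, uniform convergence, learnability by empirical risk minimization (ERM) and learnability by any algorithm are equivalent \citep{vc71,behw89}. We ask what remains of this theorem when only the low-order marginals of the sample are specified: every $k$ examples are independent, and the joint law is otherwise arbitrary. Such samples arise whenever a database is subsampled with a hash function or a short random seed. They also model data whose low-order dependence can be ruled out but whose joint law is unknown.

Two-wise independence is enough to estimate any single probability at the root-$n$ rate. It is not enough for a VC class. Take a prime $q\ge n$, draw $\xi_0,\xi_1$ uniformly from the plane $\F_q^2$, and put $X_i=\xi_0+i\xi_1$. These points are uniform and pairwise independent, and they all lie on one line. That line has empirical measure $1$ and true measure $1/q$, although lines form a class of VC dimension two.

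The difficulty is that the classical proof swaps each sample point with a ghost point independently. This operation does not preserve the law of a $k$-wise independent sample. The usual substitute, a $k$th moment bound followed by a union bound, loses a factor $|\cH|^{2/k}$ in the sample size and says nothing about an infinite class $\cH$. To our knowledge, it has remained open whether any $k$ depending only on the VC dimension gives a distribution-free guarantee. We answer this question and find the smallest such $k$. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Qualitatively}, we locate two exact thresholds. Learnability requires $k\ge\max\{d,2\}$. Uniform convergence and proper agnostic learnability require $k\ge d+1$. The classical equivalence therefore fails at $k=d\ge2$.
\item \textbf{Methodologically}, we give an improper learner that works at the lower threshold. It minimizes the empirical risk over parities of an odd number of hypotheses. Its analysis uses the hypergraph removal lemma in place of uniform convergence.
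\item \textbf{Quantitatively}, we find the agnostic sample complexity up to universal constants for even $k\ge4d$. The i.i.d.\ bound is retained for all classes exactly when $k=\Omega(d+\log(1/\delta))$. For proper realizable learning, we show that the exponent of $1/\eps$ lies between $1+d/(k+d)$ and $1+2d/k$.
\end{enumerate}

\section{Related works}
Our question connects derandomization with the theory of learning from dependent data.

\subsection{Limited Independence}
The polynomial construction of $k$-wise independent variables goes back to \citet{joffe74}. Tail bounds for their sums are due to \citet{br94} and \citet{sss95}. Two lines of work are particularly close to ours.
\begin{enumerate}[leftmargin=*]
\item \textbf{\textit{Geometric sampling}}. \citet{gr97} construct approximations and nets of finite range spaces from $k$-wise independent samples. Their guarantee for such a sample depends on a power of the number of ranges. Our bounds depend only on the VC dimension. \citet{mulmuley96} shows that bounded independence preserves the expected performance of many randomized geometric algorithms. His setting has objects defined by boundedly many sample points, a structure that we do not assume.
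\item \textbf{\textit{Correcting low-order marginals}}. \citet{agm03} show that a distribution with nearly uniform $k$-marginals is close to an exactly $k$-wise independent one. \citet{oz18} sharpen this by duality and hypercontractivity. We use both ideas in our quantitative lower bounds.
\end{enumerate}
\citet{fg17} use hyperplanes over finite fields to separate $k$-wise from $(k+1)$-wise statistical queries. We use the same type of class. Their lower bound limits the number of queries, whereas our learner sees the whole sample and has unlimited computation.

\subsection{Learning from Dependent Data}
Generalization bounds are available under mixing \citep{yu94}, for dependency graphs \citep{janson04,uag05,za24}, for networked examples \citep{wgr17}, and under Dobrushin's condition \citep{dddj19,dob26}. These models restrict the dependence among arbitrarily many examples at once. Limited independence imposes no such restriction.

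\citet{an10,an12} prove uniform convergence of VC classes under ergodic sampling, and show that countable VC classes have finite bracketing numbers under each fixed distribution. Finite bracketing gives convergence under pairwise independence, at a speed that depends on the distribution. The example above shows that this dependence cannot be removed; see \citet{vh13} for a related use of finite planes. All our guarantees are uniform over distributions.

\section{Samples with Limited Independence}
Let $\cX$ be a domain and $\cH\subseteq\{0,1\}^{\cX}$ a class of VC dimension at most $d$, where $d\ge1$. We take $\cX$ to be countable to avoid measurability questions; no bound depends on its size. Classifiers are identified with subsets of $\cX$. For a distribution $P$ on $\cX\times\{0,1\}$, the risk of a classifier $g$ is $L(g)=P(g(X)\ne Y)$.

A sequence $Z_i=(X_i,Y_i)$, $1\le i\le n$, is a \emph{$k$-wise sample from $P$} if every subfamily of at most $k$ members is i.i.d.\ with law $P$. We write $P_n$ for its empirical measure and $L_n$ for the empirical risk. The learner knows $\cH$ and may be randomized. It knows neither $P$ nor the joint law of the sample. It is \emph{proper} if its output always belongs to $\cH$. We consider three requirements.
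\begin{enumerate}[leftmargin=*]
\item \textbf{Agnostic learning}: for every $P$ and every $k$-wise sample from $P$, the output satisfies $L(\widehat g)\le\inf_{h\in\cH}L(h)+\eps$ with probability at least $1-\delta$.
\item \textbf{Realizable learning}: the same holds for those $P$ with $L(h^*)=0$ for some $h^*\in\cH$.
\item \textbf{Uniform convergence}: for every $P$ and every $k$-wise sample from $P$, we have $\sup_{h\in\cH}|L_n(h)-L(h)|\le\eps$ with probability at least $1-\delta$.
\end{enumerate}
The class has the corresponding property if, for all $\eps,\delta>0$, the requirement can be met for all sufficiently large $n$. The sample complexity of a learning task is the least $n$ at which its requirement can be met. Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences, and logarithms are natural.

\section{Risk Minimization over Odd Parities}
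We analyze two learners. The first is classical, and the second is designed for $k=d$.

\smallskip
\noindent\textbf{Algorithm I (ERM)}. Return any minimizer of $L_n$ over $\cH$. When $k=d$, a hypothesis can lower its empirical risk by covering a set that has tiny true measure but contains a constant fraction of the sample. No proper learner can reliably distinguish this spurious gain from a real one.

\smallskip
\noindent\textbf{Algorithm II (Parity ERM)}. An improper learner can accept both kinds of gain, because changing a classifier on a tiny set hardly changes its risk. What must be prevented is that a spurious gain displaces a real one. Let
\[
M_j=2^{j+1}-1,\qquad \cH_j=\{h_1\oplus\cdots\oplus h_{M_j}:h_1,\dots,h_{M_j}\in\cH\},
\]
where $\oplus$ is addition modulo two. We enlarge the class until the empirical risk stops improving.

\setcounter{algorithm}{1}
\renewcommand{\thealgorithm}{\Roman{algorithm}}
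\begin{algorithm}[h]
\caption{Parity ERM}
\begin{algorithmic}[1]
\State For $j\ge0$, let $\widehat g_j$ denote a minimizer of $L_n$ over $\cH_j$. Set $j\gets0$.
\While{$L_n(\widehat g_j)-L_n(\widehat g_{j+1})>\eps/2$}
\State $j\gets j+1$
\EndWhile
\State \Return $\widehat g_j$
\end{algorithmic}
\end{algorithm}

The stopping rule is of the kind used in proofs of regularity lemmas. To see why it helps, fix a fine cover of $\cH$ under $P$. We show that tiny sets can capture much of the sample only where all members of the cover agree; otherwise $d+1$ points would be shattered. Let $g^\circ$ be the output $\widehat g$ with each component replaced by its representative in the cover, and let $h^\circ$ be any member of the cover. Then $\widehat g\oplus g^\circ\oplus h^\circ$ keeps the spurious gains of $\widehat g$ and collects any real advantage of $h^\circ$. It belongs to $\cH_{j+1}$, so the stopping rule forces that advantage to be small.

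\section{Statistical Properties}
We first state the thresholds, and then the agnostic and realizable rates. Table~\ref{tab} collects the results. All proofs are in the Appendix.

\begin{table}[h]
\centering
\begin{tabular}{l|l}\toprule
Guarantee for all classes of VC dimension $d$ & Independence required\\\midrule
Realizable or agnostic learnability & $k\ge\max\{d,2\}$\\
Uniform convergence, or proper agnostic learnability & $k\ge d+1$\\
Agnostic learning from $O((d+\log(1/\delta))/\eps^2)$ examples & $k=\Theta(d+\log(1/\delta))$\\
Proper realizable learning from $\eps^{-1-o(1)}$ examples & no fixed $k$ suffices\\\bottomrule
\end{tabular}
\caption{Each of the first three conditions is necessary and sufficient.}\label{tab}
\end{table}

\subsection{Exact thresholds}
\begin{theorem}[Thresholds]\label{thm1}
Let $d,k\ge1$.
\begin{enumerate}[leftmargin=*]
\item \textbf{Learnability}: If $k\ge\max\{d,2\}$, every class of VC dimension at most $d$ is agnostically learned by Algorithm II, and is learned in the realizable case by any ERM. If $k<\max\{d,2\}$, some such class is not learnable even in the realizable case.
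\item \textbf{Uniform convergence}: If $k\ge d+1$, every class of VC dimension at most $d$ satisfies uniform convergence. If $k\le d$, some such class has no proper agnostic learner, and hence does not satisfy uniform convergence.
\end{enumerate}
In the positive statements, the required sample size depends only on $d$, $\eps$ and $\delta$.
\end{theorem}

For $d\ge2$, one class exhibits all three regimes: affine hyperplanes in dimension $d$ over prime fields. It is unlearnable at $k=d-1$, agnostically learnable only by improper rules at $k=d$, and agnostically learnable by ERM at $k=d+1$. The thresholds are worst-case statements, and particular classes may need less independence.

For fixed $d$, the sample size in the second part is polynomial in $1/\eps$ and $1/\delta$. At $k=d$ our bound inherits the very large constants of the removal lemma, and we make no claim that it is of the right order.

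\subsection{Agnostic sample complexity}
\begin{theorem}[Agnostic rate]\label{thm2}
Let $\cH$ have VC dimension exactly $d$, let $0<\eps,\delta\le c$, and put
\[
n^*=\frac{\min\{k,\ d+\log(1/\delta)\}}{\eps^2}\,\delta^{-2/k}.
\]
\begin{enumerate}[leftmargin=*]
\item \textbf{Sufficiency}: If $k\ge4d$ is even, then $n\ge Cn^*$ examples suffice for uniform convergence and for agnostic learning by ERM.
\item \textbf{Optimality}: For every $k\ge1$, any agnostic learner needs at least $cn^*$ examples.
\end{enumerate}
\end{theorem}

Thus $k=O(d+\log(1/\delta))$ recovers the optimal i.i.d.\ bound with no logarithmic loss. This amount of independence does not grow with the accuracy, the sample size or the domain. It is also necessary. Write $t=d+\log(1/\delta)$, and suppose that all classes can be learned from $O(t/\eps^2)$ examples. Theorem~\ref{thm1} gives $k\ge d$. If $x=t/k\ge1$, Theorem~\ref{thm2} then gives $e^{2(x-1)}=O(x)$, so $x$ is bounded.

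\subsection{Realizable sample complexity}
The $\eps$-net theorem gives ERM the i.i.d.\ sample complexity $O(u/\eps)$, where $u=d\log(1/\eps)+\log(1/\delta)$ \citep{hw87,behw89}. This bound is more sensitive to dependence than the agnostic one.

\begin{theorem}[Realizable rate]\label{thm3}
Let $k\ge4d$ be even.
\begin{enumerate}[leftmargin=*]
\item \textbf{Sufficiency}: For $0<\eps,\delta\le1/3$, any ERM learns every class of VC dimension at most $d$ in the realizable case once
\[
n\ge C\,\frac{\min\{k,u\}}{\eps}\Big(\frac{\log(2/\eps)}{\eps}\Big)^{2d/k}\delta^{-2/k}.
\]
\item \textbf{Necessity of a polynomial loss}: Fix $0<\theta<d/(k+d)$. For every sufficiently small $\eps$, there is a finite class of VC dimension at most $d$ on which every proper realizable learner with $\delta\le1/5$ needs more than $\eps^{-1-\theta}$ examples.
\end{enumerate}
\end{theorem}

The two parts determine the loss in the exponent to within a factor of $5/2$. The first part returns the classical bound when $k\ge4u$.

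Two questions are left open. We do not determine the realizable exponent for improper learners, to which the second part does not apply. We also do not determine the exact rates for $d\le k<4d$.

\section{Application to Subsampling}
Consider a database whose $N$ records are indexed by a finite field. Evaluate a uniformly random polynomial of degree less than $k$ at $n\le N$ fixed distinct points, and retain the records indexed by the values. This is a $k$-wise sample, specified by $k$ field elements. Let $k$ be the least even integer that is at least $4(d+\log(1/\delta))$. By Theorem~\ref{thm2}, $O((d+\log(1/\delta))/\eps^2)$ records approximate all risks in any given class of VC dimension $d$ to within $\eps$, with probability $1-\delta$. The procedure does not need to know the class. The moment and union bound argument asks for $n$ of order $k|\cH|^{2/k}/\eps^2$. Even with the best choice of $k$, this can be of order $d\log(N/d)/\eps^2$.

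\appendix
\section{Proofs}
Section~\ref{sec:aux} lists the published results that we use and proves two bounds for general set systems. The remaining sections prove the three theorems in order.

\subsection{Auxiliary results}\label{sec:aux}
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item \emph{VC classes.} A class of VC dimension at most $d$ has at most $(em/d)^d$ traces on any set of at most $m$ points, for $m\ge d$. Its pairwise symmetric differences form a class of VC dimension at most $Cd$. The error sets $\{(x,y):h(x)\ne y\}$, $h\in\cH$, have the same VC dimension as $\cH$.
\item \emph{Nets} \citep{hw87,behw89}. For a class of VC dimension at most $d$, a probability measure and $0<r\le1/2$, some set of at most $C(d/r)\log(2/r)$ points meets every member of measure greater than $r$.
\item \emph{Moments.} Let $p\le k$ be even, $|g|\le1$ and $\max\{Pg^2,p/n\}\le s$. Then a $k$-wise sample satisfies $\|(P_n-P)g\|_p\le C\sqrt{ps/n}$. Indeed, this moment is the same as for an i.i.d.\ sample, for which the bound follows by integrating Bernstein's inequality.
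\item \emph{Simplex removal} \citep{gowers07,nrs06,rs06,tao06}. For every $d\ge2$ and $\eta>0$ there is $\sigma>0$ with the following property. Let $V$ be finite and $E_0,\dots,E_d\subseteq V^d$. Call $v\in V^{d+1}$ a simplex if, for each $j$, its $j$th face (obtained by deleting coordinate $j$) lies in $E_j$. If there are at most $\sigma|V|^{d+1}$ simplices, they can all be destroyed by deleting at most $\eta|V|^d$ tuples from each $E_j$.
\item \emph{Hypercontractivity} \citep[Chapter 10]{od14}. Under a product of Bernoulli laws with parameters in $[1/4,3/4]$, every polynomial $\varphi$ of degree at most $k$ satisfies $\|\varphi\|_2\le C^k\|\varphi\|_1$.
\item \emph{The i.i.d.\ lower bound} \citep[Chapter 5]{ab99}. For $\eps,\delta\le c$, agnostic learning of a class of VC dimension $d\ge1$ needs at least $c(d+\log(1/\delta))/\eps^2$ i.i.d.\ examples.
\end{enumerate}

In the rest of this subsection, $\cF$ is a class of subsets of a countable probability space with measure $P$, and has VC dimension at most $d$. Put $\omega(r)=r^{-1}\log(2/r)$. The first lemma applies a ghost sample argument to $j$ points at a time, where independence is available.

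\begin{lemma}\label{lem:cover}
For $0<r\le1/2$ there are $\cN\subseteq\cF$ and $\pi:\cF\to\cN$, depending only on $(\cF,P,r)$, such that
\[
|\cN|\le(C\omega(r))^d,\qquad P(A\sd\pi A)\le r\quad\text{for all }A\in\cF.
\]
Moreover, for $d\le j\le k$, every $k$-wise sample satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:resid}
\sup_{A\in\cF}P_n(A\sd\pi A)\le\frac jn+Cr\,\omega(r)^{d/j}\delta^{-1/j}.
\end{equation}
\end{lemma}

\begin{proof}
By (F1) and (F2), there is a set $T$ of at most $Cd\,\omega(r)$ points that meets every $A\sd A'$ of measure greater than $r$. Choose one member of $\cF$ for each trace on $T$, and let $\pi A$ be the chosen member with the same trace as $A$. This proves the first two claims.

Call the sets $A\sd\pi A$ \emph{residuals}. The trace of $A\sd\pi A$ on a set $S$ is determined by the trace of $A$ on $T\cup S$. Hence the residuals have at most $G(m)=(e(|T|+m)/d)^d$ traces on $m\ge d$ points.

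Let $\beta$ be the probability that $j$ i.i.d.\ points lie in a common residual. Append $\lceil j/r\rceil$ further i.i.d.\ points, so that the total number $m$ satisfies $j/r\le m\le2j/r$. If the first $j$ points lie in a residual, fix one such residual as a function of those points. It contains at most $j+r\le3j/2$ appended points in expectation, and so at most $3j$ with probability at least $1/2$. Thus, with probability at least $\beta/2$, some residual covers at most $4j$ of the $m$ positions, including the first $j$.

Now permute the positions uniformly at random, which preserves their joint law. A given set of at most $4j$ positions receives all of the first $j$ places with probability at most $(4j/m)^j\le(4r)^j$. Using $(j/d)^d\le e^j$ and $d\le j$, we obtain
\[
\beta\le2G(m)(4r)^j\le(Cr)^j\omega(r)^d.
\]
Finally, let $M=n\sup_AP_n(A\sd\pi A)$. At least $\binom Mj$ index sets of size $j$ have their sample points in a common residual. By $j$-wise independence, $\E\binom Mj\le\binom nj\beta\le(en/j)^j\beta$. Since $\binom Mj\ge(M/j)^j$ when $M\ge j$, we get $\E[(M/n)^j\,\I(M\ge j)]\le e^j\beta$. Markov's inequality gives \eqref{eq:resid}.
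\end{proof}

\begin{proposition}\label{prop:rel}
Let $p$ be even with $4d\le p\le k$, and let $p/n\le r\le1/2$. With probability at least $1-\delta$, a $k$-wise sample satisfies
\[
|P_nA-PA|\le C\sqrt{\frac{p\max\{PA,r\}}{n}}\;\omega(r)^{d/p}\,\delta^{-1/p}\qquad\text{for all }A\in\cF.
\]
\end{proposition}

\begin{proof}
We use chaining \citep{dudley78} and stop it with Lemma~\ref{lem:cover}. Put $r_i=2^{-i}r$ for $0\le i\le J$, where $J$ is the largest index with $r_J\ge p/n$. Let $(\cN_i,\pi_i)$ be given by the lemma at scale $r_i$. For $A\in\cF$, set $A_J=\pi_JA$ and $A_{i-1}=\pi_{i-1}A_i$. Then $P(A\sd A_0)\le2r$, so $\max\{PA_0,r\}\le3\max\{PA,r\}$. Define
\[
W_0=\max_{B\in\cN_0}\frac{|P_nB-PB|}{\sqrt{\max\{PB,r\}}},\qquad
W_i=\max_{B\in\cN_i}\big|(P_n-P)(\I_B-\I_{\pi_{i-1}B})\big|\quad(1\le i\le J).
\]
Write $D=\sqrt{p/n}\,\omega(r)^{d/p}$. The $L_p$ norm of a maximum of $N$ variables is at most $N^{1/p}$ times the largest of their norms. Also, $\omega(r_i)\le(i+1)2^i\omega(r)$ and $d/p\le1/4$. Hence (F3) gives
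\begin{equation}\label{eq:links}
\|W_0\|_p\le CD,\qquad
\|W_i\|_p\le C\sqrt{pr_i/n}\,\omega(r_i)^{d/p}\le CD\sqrt r\,(i+1)^{1/4}2^{-i/4}.
\end{equation}
The last factor is summable. By Markov's inequality, with probability at least $1-\delta/2$,
\[
W_0+r^{-1/2}\sum_{i=1}^JW_i\le CD\delta^{-1/p}.
\]
By \eqref{eq:resid} with $j=p$, with probability at least $1-\delta/2$,
\[
\sup_A|(P_n-P)(\I_A-\I_{A_J})|\le Cr_J\,\omega(r_J)^{d/p}\delta^{-1/p}\le CD\sqrt r\,\delta^{-1/p}.
\]
The last step uses $r_J\le\sqrt{2pr_J/n}$ and the final inequality in \eqref{eq:links}, which also holds for $i=0$. Summing along the chain $A,A_J,\dots,A_0$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\textbf{Proof of uniform convergence for $k\ge d+1$}. Apply Lemma~\ref{lem:cover} to the error sets with $j=d+1$. Since $k\ge2$, Chebyshev's inequality applies to each member of $\cN$. With probability at least $1-\delta$,
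\[
\sup_{h\in\cH}|L_n(h)-L(h)|\le\sqrt{\frac{(C\omega(r))^d}{n\delta}}+r+\frac{d+1}{n}+C\Big(\frac{r\log^d(2/r)}{\delta}\Big)^{1/(d+1)}.
\]
Choose $r$ so that the second and fourth terms sum to at most $\eps/2$, and then choose $n$ so that the other two do. For fixed $d$, both $1/r$ and $n$ can be taken polynomial in $1/\eps$ and $1/\delta$.

\medskip
\noindent\textbf{Proof of learnability for $k\ge\max\{d,2\}$}. Replacing $d$ by $\max\{d,2\}$, we may assume that $k=d\ge2$. We first put (F4) in a form suited to measures.

\begin{lemma}\label{lem:removal}
For every $\zeta\in(0,1)$ there is $\sigma'>0$, depending only on $(d,\zeta)$, with the following property. Let $Q$ be a probability measure on a countable set $S$, let $E\subseteq S^d$, and let $\Delta\subseteq S^{d+1}$ consist of the tuples all of whose faces lie in $E$. Suppose that $Q^{d+1}(\Delta)\le\sigma'$. Then every measure $\mu$ on $\Delta$ whose $d+1$ face marginals are each at most $Q^d$ has total mass at most $\zeta$.
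\end{lemma}

\begin{proof}
Put $\eta=\zeta/((d+1)(2^d+1))$ and $\sigma'=4^{-d-1}\sigma$, with $\sigma$ from (F4). Choose a finite set $S'$ of points of positive mass with $Q(S')\ge1-\eta$. Each coordinate marginal of $\mu$ is at most $Q$, so $\mu$ puts mass at most $(d+1)\eta$ outside $(S')^{d+1}$.

Let $V$ consist of $\lfloor aQ(x)\rfloor$ copies of each $x\in S'$, where $a$ is so large that this number is always at least $aQ(x)/2$. Then $a/4\le|V|\le a$, and the uniform measure on $V$ projects to a measure bounded by $4Q$. Take each $E_j$ to be the lift of $E$ to $V^d$. The density of simplices is at most $4^{d+1}\sigma'=\sigma$, so (F4) applies.

Lift the restriction of $\mu$ to $(S')^{d+1}$ by choosing a uniform copy of each coordinate independently. The lifted measure is supported on simplices. Its face marginals give each tuple mass at most $(2/a)^d\le(2/|V|)^d$. Every simplex has a deleted face, so the lifted mass is at most $(d+1)2^d\eta$. Adding the two bounds gives $\zeta$.
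\end{proof}

Apply Lemma~\ref{lem:cover} to $\cH$ and the marginal of $P$ on $\cX$, at a scale $r$ to be chosen. The members of $\cN$ partition $\cX$ into at most $K=2^{|\cN|}$ \emph{cells}, on each of which they are all constant. Cells of measure zero contain no sample points almost surely, and we ignore them. Let $\Omega$ be the union of the cells on which the members of $\cN$ do not all agree. Define
\[
\Gamma=\sup_{h\in\cH}P_n(\{h\ne\pi h\}\cap\Omega),\qquad
\Lambda=\sum_{\text{cells }S}\ \sum_{y\in\{0,1\}}\big|(P_n-P)(S\times\{y\})\big|.
\]

\begin{lemma}\label{lem:omega}
For every $\eta\in(0,1/2)$ there are $r\in(0,\eta]$ and $n_0$, depending only on $(d,\eta)$, such that every $d$-wise sample of size $n\ge n_0$ satisfies $\E(\Gamma+\Lambda)\le\eta$.
\end{lemma}

\begin{proof}
Take $\sigma'$ from Lemma~\ref{lem:removal} with $\zeta=(\eta/8)^d$. Put $s=\min\{1,\sigma'\}/((d+1)2^d)$ and $r=s\eta/4$. Fix a cell $S\subseteq\Omega$ and $b\in\{0,1\}$, and let $Q$ be the law of $X$ given $X\in S$. Call $h\in\cH$ \emph{thin} if $Q(h=b)\le s$. Call a tuple of points of $S$ \emph{covered} if some thin hypothesis equals $b$ on all of them. For each covered tuple $x$, including the empty one, fix such a hypothesis $h_x$. Let $E$ be the set of covered $d$-tuples, and define $\Delta$ as in Lemma~\ref{lem:removal}.

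\emph{Step 1: $\Delta$ has small measure.} Let $x=(x_0,\dots,x_d)\in\Delta$. Every proper subtuple $x_I$ is covered. Suppose that $h_{x_I}(x_i)\ne b$ for all proper $I$ and all $i\notin I$. Then the hypotheses $h_{x_I}$ realize every labeling of $x$ except the constant labeling $b$. Since $S\subseteq\Omega$, a member of $\cN$ realizes that labeling too. This contradicts the bound on the VC dimension.

Hence, for every $x\in\Delta$, there are $I$ and $i\notin I$ such that $x_I$ is covered and $h_{x_I}(x_i)=b$. For fixed $(I,i)$, conditioning on $x_I$ shows that this event has $Q^{d+1}$-probability at most $s$. There are $(d+1)2^d$ such pairs, so $Q^{d+1}(\Delta)\le\sigma'$.

\emph{Step 2: thin hypotheses capture few sample points.} Let $M=M_{S,b}$ be the maximum size of $\{i:X_i\in S,\ h(X_i)=b\}$ over thin $h$, and fix a maximizing index set. Write $(m)_d=m(m-1)\cdots(m-d+1)$. If $M>d$, spread total mass $(M)_d/((n)_dP(S)^d)$ uniformly over the ordered $(d+1)$-tuples of distinct indices in this set, and push it forward to the corresponding sample points. If $M\le d$, take the zero measure. Let $\mu$ be the expectation of this random measure. It is supported on $\Delta$.

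In any face marginal, each ordered $d$-tuple of distinct indices receives mass at most $1/((n)_dP(S)^d)$, and receives none unless its points lie in $S$. By $d$-wise independence, each face marginal of $\mu$ is therefore at most $Q^d$. Lemma~\ref{lem:removal} gives
\[
\E(M-d)_+^d\le\E[(M)_d\,\I(M>d)]\le\zeta\,(nP(S))^d.
\]
By Jensen's inequality, $\E M_{S,b}\le d+\eta nP(S)/8$.

\emph{Step 3: summation over cells.} Fix any $h\in\cH$. The cells with $P(h\ne\pi h\mid S)>s$ have total measure at most $r/s=\eta/4$, and hence empirical measure at most $\eta/4+\Lambda$. On any other cell $S\subseteq\Omega$, the hypothesis $h$ is thin for the label $b$ opposite to the value of $\pi h$. Thus
\[
\Gamma\le\frac\eta4+\Lambda+\frac1n\sum_{S\subseteq\Omega}\sum_bM_{S,b}.
\]
Pairwise independence and the Cauchy--Schwarz inequality give $\E\Lambda\le\sqrt{2K/n}$. Consequently,
\[
\E(\Gamma+\Lambda)\le\frac\eta2+2\sqrt{\frac{2K}n}+\frac{2dK}n.
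\]
Since $K$ is bounded in terms of $(d,r)$, the lemma follows.
\end{proof}

Each step of Algorithm II lowers the empirical risk by more than $\eps/2$. It therefore stops at some $j\le2/\eps$, with $M_j\le\overline M:=2^{2/\eps+1}$. Apply Lemma~\ref{lem:omega} with $\eta=\eps\delta/(8\overline M)$. With probability at least $1-\delta$, we have $\Gamma+\Lambda\le\eps/(8\overline M)$. We work on this event.

Write the output as $\widehat g=h_1\oplus\cdots\oplus h_{M_j}$. For an arbitrary $h\in\cH$, define
\[
g^\circ=\pi h_1\oplus\cdots\oplus\pi h_{M_j},\qquad h^\circ=\pi h,\qquad g'=\widehat g\oplus g^\circ\oplus h^\circ.
\]
Since $M_{j+1}=2M_j+1$, we have $g'\in\cH_{j+1}$. The stopping rule gives $L_n(\widehat g)-L_n(g')\le\eps/2$.

Outside $\Omega$, all members of $\cN$ agree and $M_j$ is odd, so $g^\circ=h^\circ$ and $g'=\widehat g$. Inside $\Omega$, we have $\widehat g=g^\circ$ and $g'=h^\circ$, except on a set of empirical measure at most $\overline M\Gamma$. Off that exceptional set, the loss of $\widehat g$ minus the loss of $g'$ equals the loss of $g^\circ$ minus the loss of $h^\circ$. Therefore
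\[
L_n(g^\circ)-L_n(h^\circ)\le\eps/2+2\overline M\Gamma.
\]
Both $g^\circ$ and $h^\circ$ are constant on cells, so replacing $L_n$ by $L$ changes the left side by at most $\Lambda$. Finally, $L(\widehat g)\le L(g^\circ)+\overline Mr$ and $L(h^\circ)\le L(h)+r$. It follows that
\[
L(\widehat g)-L(h)\le\eps/2+2\overline M\Gamma+\Lambda+(\overline M+1)r\le\eps,
\]
which proves the agnostic claim.

In the realizable case, let $\widehat h\in\cH$ agree with $h^*$ on the sample. The set $\{\pi\widehat h\ne\pi h^*\}$ is a union of cells inside $\Omega$. At each of its sample points, either $\widehat h\ne\pi\widehat h$ or $h^*\ne\pi h^*$. Its empirical measure is thus at most $2\Gamma$, and $L(\widehat h)\le2\Gamma+\Lambda+2r\le\eps$.

\medskip
\noindent\textbf{Proof of non-learnability for $k<\max\{d,2\}$}. For $d=k=1$, take the class $\{\emptyset,\{x\}\}$, the uniform marginal on two points $x,x'$, and $n$ copies of one example. With probability $1/2$ only $x'$ is seen. For one of the two targets, the risk is then at least $1/2$ with overall probability at least $1/4$.

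For the remaining lower bounds, let $\cX$ be the disjoint union of the spaces $\F_q^d$ over all primes $q$. Let $\cH$ consist of the affine hyperplanes in these spaces. A shattered set lies in one hyperplane. If it had $d+1$ points, one of them would lie in the affine hull of the others and could not be excluded alone. So the VC dimension is at most $d$. Given $n$, take a large prime $q>n$ and distinct $t_1,\dots,t_n\in\F_q$. We use the Vandermonde fact that a polynomial of degree less than $j$ with independent uniform coefficients has $j$-wise independent uniform values.

Let $d\ge2$. For a hyperplane $U\subset\F_q^d$, let the marginal be the equal mixture of the uniform laws on $U$ and on $\F_q^d$, with labels $\I_U$. Draw $\xi_0$ uniformly from $U$ and $\xi_1,\dots,\xi_{d-2}$ uniformly from its direction space, all independently. For each $i$, toss an independent fair coin. On heads, put $X_i=\sum_{l=0}^{d-2}t_i^l\xi_l$. On tails, draw $X_i$ independently and uniformly from $\F_q^d$. This is a $(d-1)$-wise sample.

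Choose $U$ uniformly. Let $g$ be the learner's output when all tails points are given label $0$. This changes the sample with probability at most $n/q$. Choose $W$ uniformly among the $(d-2)$-dimensional flats in $U$ that contain $\xi_0+\mathrm{span}(\xi_1,\dots,\xi_{d-2})$. The joint law of $(U,\xi,W)$ is invariant under invertible affine maps, and those fixing $W$ pointwise act transitively on the $q+1$ hyperplanes containing $W$. Hence, given $(\xi,W,g)$, the target $U$ is uniform among these hyperplanes.

These hyperplanes partition the complement of $W$. Thus, if $g$ labels a fraction $a$ of $\F_q^d$ with $1$, it labels an expected fraction at most $a+1/q$ of $U$ with $1$. Its conditional expected risk is at least
\[
\tfrac12(1-a-1/q)+\tfrac12(a-1/q)=\tfrac12-1/q.
\]
For some $U$, the learner's expected risk on the true sample is therefore at least $1/2-(n+1)/q$. For large $q$, its risk exceeds $1/4$ with probability more than $1/4$. Since $n$ was arbitrary, $\cH$ is not learnable.

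\medskip
\noindent\textbf{Proof that proper agnostic learning fails for $k\le d$}. Now allow any $d\ge1$. Use the same class and marginal, but let every label be $1$. Then $L(U)\le1/2$, while every other member of $\cH$ has risk at least $1-1/q$.

Let $\gamma(t)=\sum_{l=0}^{d-1}t^l\xi_l$, with $\xi_0$ uniform in $U$ and the other coefficients uniform in its direction space. Let $\gamma'$ be an independent curve of the same form with all coefficients uniform in $\F_q^d$. Put $X_i=\gamma(t_i)$ on heads and $X_i=\gamma'(t_i)$ on tails. This is a $d$-wise sample.

Choose $U$ uniformly. Call a curve nondegenerate if its nonconstant coefficients are linearly independent, in which case it determines the hyperplane $\xi_0+\mathrm{span}(\xi_1,\dots,\xi_{d-1})$. Both curves are nondegenerate with probability at least $1-4/q$. Conditionally on this event, they are independent uniform nondegenerate curves, and their hyperplanes $U,U'$ coincide with probability at most $1/q$. Exchanging the curves and flipping all coins preserves the conditional law and the sample, and it exchanges $U$ and $U'$. A proper learner therefore outputs $U$ with probability at most $1/2+5/q$. For large $q$ and some $U$, its excess risk exceeds $1/4$ with probability more than $1/4$. \qed

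\subsection{Proof of Theorem \ref{thm2}}
\textbf{Proof of sufficiency}. Put $t=d+\log(1/\delta)$ and $p=\min\{k,2\lceil2t\rceil\}$. Then $p$ is even, $4d\le p\le6\min\{k,t\}$, and $\delta^{-1/p}\le e^{1/4}\delta^{-1/k}$. Apply Proposition~\ref{prop:rel} to the error sets with $r=1/2$. For $n\ge2p$, with probability at least $1-\delta$,
\[
\sup_{h\in\cH}|L_n(h)-L(h)|\le C\sqrt{\frac{\min\{k,t\}}n}\;\delta^{-1/k}.
\]
The excess risk of ERM is at most twice the left side.

\medskip
\noindent\textbf{Proof of optimality}. Fix a point $x$ at which two hypotheses differ. Under $P_\pm$, let $X=x$ and let $Y$ be Bernoulli with parameter $1/2\pm\eps$. Predicting the less likely label gives excess risk $2\eps$. We hide $n$ fair coin flips inside a $k$-wise sample from each law, using the duality argument of \citet{oz18}.

Let $\ell$ be the density of $n$ fair flips with respect to $P_+^n$; norms and expectations below refer to $P_+^n$. For one coordinate, the chi-squared divergence is $4\eps^2/(1-4\eps^2)\le6\eps^2$. Put $a=\max\{1,6n\eps^2/k\}$. The projection $\ell^{\le k}$ of $\ell$ onto polynomials of degree at most $k$ satisfies
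\[
\|\ell^{\le k}\|_2^2\le\sum_{j\le k}\binom nj(6\eps^2)^j\le\sum_{j\le k}\frac{(ak)^j}{j!}\le(ea)^k.
\]
By (F5), $|\E[\ell\varphi]|\le B\|\varphi\|_1$ for all such polynomials $\varphi$, where $B=(Ca)^{k/2}$. The Hahn--Banach theorem gives a function $f$ with $\|f\|_\infty\le B$ and $\E[f\varphi]=\E[\ell\varphi]$ for all these $\varphi$. Then $1+(\ell-f)/B$ is the density of a $k$-wise sample from $P_+$, and it is at least $\ell/B$. The same construction applies to $P_-$.

On fair flips, the learner predicts the wrong label for one of the two laws with probability at least $1/2$. Success therefore requires $\delta\ge1/(2B)$, so $a\ge c_1\delta^{-2/k}$ for a universal $c_1>0$. If $c_1\delta^{-2/k}>1$, this gives $n\ge c_1k\delta^{-2/k}/(6\eps^2)$. Otherwise $\delta^{-2/k}\le1/c_1$, and (F6) gives $n\ge cn^*$. \qed

\subsection{Proof of Theorem \ref{thm3}}
\textbf{Proof of sufficiency}. Let $p=\min\{k,2\lceil2u\rceil\}$, so that $4d\le p\le6\min\{k,u\}$. Apply Proposition~\ref{prop:rel} to the error sets with $r=\eps$. On its event, any $h$ with $L_n(h)=0$ and $L(h)\ge\eps$ satisfies
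\[
L(h)\le C\,\frac pn\,\omega(\eps)^{2d/p}\delta^{-2/p}.
\]
If $p=k$, the assumed bound on $n$ makes the right side less than $\eps$, a contradiction. If $p<k$, then $p\ge4u$. Since $\omega(\eps)\le\eps^{-2}$, we have $\omega(\eps)^{2d/p}\delta^{-2/p}\le e^{4u/p}\le e$, and the same contradiction follows.

\medskip
\noindent\textbf{Proof of the lower bound}. We build a $k$-wise sample that avoids both the target and a random decoy. Fix $\theta<\theta'<d/(k+d)$. Choose a prime $q\in[1/(4\eps),1/(2\eps)]$ and put $\lambda=q^{\theta'}$. For small $\eps$, any $n\le\eps^{-1-\theta}$ satisfies $n\le\lambda q/2\le q^2$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ with $d,k,\theta'$ fixed.

Let $\cH$ consist of the graphs in $\F_q^2$ of the polynomials of degree less than $d$. Any $d$ points of a graph determine it, so the VC dimension is at most $d$. For a target polynomial $\psi^*$, let $P$ be uniform on the complement of its graph, with all labels $0$. Every other hypothesis has risk at least $(q-d+1)/(q(q-1))>\eps$. A proper learner must therefore identify $\psi^*$.

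\emph{Step 1: planting a decoy.} Expectations below are under the i.i.d.\ law $P^n$. The \emph{pattern} $\Pi$ of a sample records the first coordinate of each point and which points coincide. Its law does not depend on $\psi^*$. For a column $v\in\F_q$, let $V_v$ be the set of second coordinates observed in it. Given $\Pi$, the columns are independent. The distinct points in column $v$ receive distinct values, chosen uniformly from $\F_q\setminus\{\psi^*(v)\}$. Call $\Pi$ \emph{good} if $|V_v|\le\lambda$ for all $v$. By Chernoff's bound, this has probability at least $1-qe^{-\lambda/6}=1-o(1)$.

For a good pattern, put $a_v=|V_v|/(q-1)$ and $a=\lambda/(q-1)\le1/2$, and define
\[
g_v(y)=\frac{a_v-\I(y\in V_v)}{1-a_v}\quad\text{for }y\ne\psi^*(v),\qquad g_v(\psi^*(v))=0.
\]
Then $1+g_v(y)$ is the density of column $v$ conditioned to avoid $y$. Direct computation gives $|g_v|\le1$ and
\begin{align}
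\E[g_v(y)\mid\Pi]&=0,&\E[\,|g_v(y)|\mid\Pi]&\le2a&&\text{for each }y,\label{eq:col}\\
q^{-1}\textstyle\sum_yg_v(y)&=0,&q^{-1}\textstyle\sum_y|g_v(y)|&\le2a&&\text{for each }V_v.\label{eq:row}
\end{align}
Let $\psi$ be a uniform polynomial of degree less than $d$. For good patterns and $I\subseteq\F_q$, put
\[
e_I=\E_\psi\prod_{v\in I}g_v(\psi(v)),\qquad
\ell=\E_\psi\prod_v\big(1+g_v(\psi(v))\big)=\sum_Ie_I,\qquad
f=\sum_{1\le|I|\le k}e_I.
\]
For other patterns, put $\ell=1$ and $f=0$. Thus $\ell$ is the density of the following \emph{planted law}: draw $\Pi$ and $\psi$ independently and, if $\Pi$ is good, fill in the sample so that it avoids both graphs.

The values of $\psi$ are $d$-wise independent and uniform, so \eqref{eq:row} gives $e_I=0$ for $1\le|I|\le d$. Given $\Pi$, a function $\varphi$ of at most $k$ specified sample points depends on at most $k$ columns. By \eqref{eq:col}, it is orthogonal to every $e_I$ with $|I|>k$. Hence
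\begin{equation}\label{eq:match}
\E[\varphi\,(\ell-1-f)]=0.
\end{equation}

\emph{Step 2: $f$ is small.} Fix a good pattern and an even integer $m$ that does not depend on $q$. Expand $\E[f^m\mid\Pi]$ over sets $I_1,\dots,I_m$ with $d<|I_i|\le k$, using independent polynomials $\psi_1,\dots,\psi_m$. By \eqref{eq:col}, a term vanishes unless every column in $\bigcup_iI_i$ belongs to at least two of the sets. The number $w$ of columns in a remaining term is therefore at most $km/2$.

Given an ordering of the sets, call a column of $I_i$ \emph{old} if it occurs in an earlier set, and \emph{new} otherwise. Let $o_i$ be the number of old columns of $I_i$. Under a random ordering, each of $d$ fixed columns of $I_i$ is old with probability at least $1/2$. So we can fix an ordering with $\sum_i\min\{d,o_i\}\ge dm/2$.

Take absolute values inside the expectation and process the sets from last to first. When $I_i$ is reached, each of its new columns occurs in only one remaining factor. Integrating over that column gives at most $2a$ by \eqref{eq:col}, whatever the value of $\psi_i$. Next keep $\min\{d,o_i\}$ of the factors from its old columns, bound the others by $1$, and integrate over $\psi_i$. By \eqref{eq:row} and $d$-wise independence, each retained factor gives at most $2a$, whatever the contents of the columns. The term is thus at most $(2a)^{w+dm/2}$ in absolute value.

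There are $O(q^w)$ terms with $w$ columns, and $a=O(\lambda/q)$. Therefore
\[
\E f^m=O\big(\lambda^{km/2}(\lambda/q)^{dm/2}\big)=O(q^{-\beta m}),\qquad\beta=\frac{d-\theta'(k+d)}2>0.
\]
Taking an even $m\ge5k/\beta$ gives $\E f^m=O(q^{-5k})$.

\emph{Step 3: exact independence.} We remove the remaining error by a correction of the kind used by \citet{agm03}. Let $b=f\,\I(f>1/2)$. Then $0\le b\le(2f)^m$, so $\E b=O(q^{-5k})$. The projection of $b$ onto sums of functions of at most $k$ sample points is
\[
b^{\le k}=\sum_{J\subseteq\{1,\dots,n\},\,|J|\le k}\ \sum_{J'\subseteq J}(-1)^{|J|-|J'|}\,\E[b\mid X_{J'}].
\]
There are at most $(2n+1)^k\le(3q^2)^k$ terms. Each atom of $P$ has mass at least $q^{-2}$, so each conditional expectation is at most $q^{2k}\E b$. Hence $\|b^{\le k}\|_\infty=O(q^{-k})\le1/2$ for large $q$. Define
\[
\rho=\tfrac12\ell+\tfrac12\big(1-f+b-b^{\le k}\big).
\]
Since $1-f+b\ge1/2$, we have $\rho\ge\ell/2\ge0$. By \eqref{eq:match}, $\E[\rho\varphi]=\E\varphi$ for every function $\varphi$ of at most $k$ sample points. So $\rho$ is the density of a $k$-wise sample from $P$, and it dominates half of the planted law.

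\emph{Step 4: conclusion.} Draw $\psi^*$ uniformly. Under the planted law with a good pattern, the distinct points of column $v$ receive uniform distinct values in $\F_q\setminus\{\psi^*(v),\psi(v)\}$. This law is symmetric in $\psi^*$ and $\psi$, so the learner outputs $\psi^*$ with probability at most $(1+q^{-d})/2$. Under $\rho$, its failure probability averaged over $\psi^*$ is therefore at least $1/4-o(1)>1/5$. The same bound holds for some fixed target. \qed

\end{document}
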